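# Resilient Distributed Estimation Through Dependent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a network with Byzantine agents can consistently estimate a parameter from measurements that are i.i.d. over time but may be nonlinear and dependent across agents. The adversary knows the parameter but sees neither the normal agents' measurements nor the messages between them. For every known connected undirected graph, every collection of possible adversarial sets, and every known model that is continuous in total variation on a compact parameter set, we give a necessary and sufficient condition, both with and without the option of raising an alarm. The condition shows that dependence can take the place of communication links. For additive noise with a positive continuous density, the normal agents can either estimate the parameter or detect the attack exactly when each of their components is observable, where components are taken in the union of the communication graph and the conditional independence graph of the noise. For linear measurements of equal dimension, Gaussian noise with generic covariance, and $N\ge 3f+1$ agents, an $(f+1)$-connected network tolerates $f$ adversaries whenever every set of $N-2f$ agents is observable. Independent noise can require connectivity $2f+1$. No keys or signatures are used. The general algorithm is not efficient in $N$.

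## I. Introduction

Sensor networks, power grids, and robot teams estimate quantities that no single device can observe. Each device depends on reports relayed by others, and a compromised relay can alter them.

Chen, Kar, and Moura [1] showed that adversarial agents can be forced to choose between being detected and being harmless. Under their Flag Raising Distributed Estimator ($\mathcal{FRDE}$), normal agents that are connected and globally observable either raise a flag or converge to the parameter. Their model is linear, with noise that is independent across agents, and they list nonlinear models as future work. Their guarantee ends once a flag is raised. It also gives nothing to an unobservable group that the adversary has cut off from the other normal agents.

Such a group appears helpless, because the adversary can simulate the rest of the network. A convincing simulation, however, must include the noise. Sensors in a shared environment have dependent noise, and the adversary may be unable to forge samples that are correctly correlated with measurements it has never seen. This paper asks exactly when the simulation is possible, and whether it is the only obstacle to resilient estimation. We show that it is the only obstacle, and that for generic Gaussian noise the usual connectivity requirement can be nearly halved.

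### A. Literature Review

Reliable communication despite $f$ Byzantine nodes requires connectivity $2f+1$ when the nodes share no correlated information [2]. Mitra and Sundaram [3] prove a corresponding necessary condition for state estimation against an omniscient adversary: the union of two possible adversarial sets must not separate an agent from the sensors it needs. A fusion center needs only that the system remain observable after any $2f$ sensors are removed [4]. Guarantees that do not depend on the topology are available when the attack alters measurements but not messages [5].

The use of dependent observations for authentication is due to Maurer and Wolf [6]. They introduced a simulatability condition for one sender, one receiver, and one opponent, and they authenticate a message by releasing samples that the message selects. Broadcast from correlated observations was studied in [7] and characterized for three parties in [8]. References [9] and [10] treat dependent sources that report directly to one trusted decoder. Our Definition 2 is a network form of the competing explanations used in [6] and [10].

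For general graphs, Beimel and Franklin [11] characterize reliable communication when some pairs of nodes already share keys. Reference [12] studies which statistical information survives when authenticated communication is provided. In our problem, any authentication must come from the measurements, whose law depends on the unknown parameter. There is also no trusted decoder. The evidence against a forgery may be spread over agents that can reach each other only through suspects.

### B. Summary of Contributions

All results assume a known graph, synchronous rounds, measurements that are i.i.d. over time, and an adversary that cannot see the normal agents' measurements. Links between normal agents are private unless stated otherwise.

1. For models that are continuous in total variation on a compact parameter set, Theorem 1 characterizes when resilient estimation is possible, with or without flags. The condition involves only the graph, the possible adversarial sets, and the law of one round of measurements.
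2. For additive noise with a positive continuous density, Theorem 2 shows that an edge of the noise's conditional independence graph is as good as a communication link for estimation with flags. Proposition 1 achieves this with polynomial overhead for scalar linear Gaussian measurements.
3. For linear Gaussian models, the condition reduces to semidefinite feasibility problems. Whenever it holds, Theorem 3 gives almost sure error $O(\sqrt{\log\log t/t})$.
4. For linear Gaussian measurements of equal dimension with generic covariance and $N\ge3f+1$, Theorem 4 shows that an $(f+1)$-connected network needs only the observability condition of a fusion center. If all degrees are at least $3f$, the covariance need not be known and the links need not be private.

The main tool is the Cross-Examining Distributed Estimator ($\mathcal{CEDE}$). Its recursive step lets an agent either read a bit held by a remote group or decide between two explanations of the attack.

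Section II gives the model, Section III the algorithm, and Section IV the analysis. Section V contains examples and Section VI concludes.

## II. Background

### A. Notation

The agents form a connected undirected graph $G=(V,E)$ with $V=\{1,\dots,N\}$. The subgraph induced by $V\setminus A$ is $G-A$. A graph is $(f+1)$-connected if it remains connected after any $f$ or fewer vertices are removed. For $K\subseteq V$, the vector $y_K$ stacks the $y_n$ with $n\in K$, and $\Sigma_{KK'}$ is the corresponding block of a matrix $\Sigma$. A matrix product over an empty index set is zero. The letter $c$ denotes positive constants. These, and the constants in $O(\cdot)$, may depend on the network and the model.

### B. Sensing and Communication Model

In round $t=1,2,\dots$, agent $n$ measures $y_n(t)\in\mathbb R^{p_n}$.

**Assumption 1.** The vectors $y(t)=y_V(t)$ are i.i.d. over time with law $P_{\theta^*}$. The parameter $\theta^*$ lies in a compact set $\Theta\subset\mathbb R^M$, and $\theta\mapsto P_\theta$ is continuous in total variation.

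Two special cases satisfy Assumption 1. In the *additive model*,
$$y_n(t)=h_n(\theta^*)+w_n(t),$$
where the $h_n$ are continuous and $w(t)$ has a fixed positive continuous joint density. A set $K$ is *observable* if $h_K$ is injective on $\Theta$. The *linear Gaussian model* is the case in which $h_n(\theta)=H_n\theta$, $\Theta=\{\|\theta\|\le\eta\}$ with $\eta>0$, and $w(t)\sim\mathsf N(0,\Sigma)$ with $\Sigma\succ0$. There, $K$ is observable exactly when $\sum_{n\in K}H_n^TH_n$ is invertible.

**Specification 1.** In each round, an agent measures, sends a possibly blank message to each neighbor, and updates its estimate $x_n(t)$. Agents may use private randomness but share no keys. The algorithm may be designed using $G$, the family $\{P_\theta\}$, and the collection $\mathscr F$ below.

### C. Threat Model

The adversarial agents form a fixed unknown set $\mathcal A$ from a known collection $\mathscr F$ of subsets of $V$, with $\emptyset\in\mathscr F$. The other agents are *normal*.

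**Specification 2.** The adversary knows $G$, the model, the algorithm, and $\theta^*$, and has unlimited computing power. It sees the measurements of $\mathcal A$ and all messages sent to $\mathcal A$, including those of the current round, and sends arbitrary messages from $\mathcal A$. It sees nothing else.

An *eavesdropping* adversary also sees all messages between normal agents.

**Definition 1.** An algorithm is *resilient* if $x_n(t)\to\theta^*$ almost surely (a.s.) for every $\theta^*$, every $\mathcal A\in\mathscr F$, every attack, and every normal $n$. For $0<\delta<1$, it is *$\delta$-flag raising* if both of the following hold:

- For every $\theta^*$, $\mathcal A$, and attack, each normal agent a.s. either raises its flag or has $x_n(t)\to\theta^*$.
- When $\mathcal A=\emptyset$, the probability that any flag is ever raised is at most $\delta$.

A *scenario* is a pair $(\theta,A)\in\Theta\times\mathscr F$. Consider two scenarios $(\theta_1,A_1)$ and $(\theta_2,A_2)$, whose sets may overlap or coincide. The agents in
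$$C=V\setminus(A_1\cup A_2)$$
are normal in both. A *cluster* is a component of $G-(A_1\cup A_2)$, and an *enclave* is a nonempty union of clusters. For an enclave $U$, let $S_i$ be the set of agents outside $U$ that are joined to $U$ by a path in $G-A_i$. These are the agents that can testify to $U$ in scenario $i$.

**Definition 2.** For $i=1,2$, let $\mathcal M_i(U)$ be the set of laws of triples $(X,Z_1,Z_2)$ generated by
$$y\sim P_{\theta_i},\qquad X=y_U,\qquad Z_i=y_{S_i},\qquad Z_{3-i}\sim Q_i(\cdot\mid y_{A_i}).\tag{1}$$
Here $Q_i$ is any Markov kernel into the measurement space of $S_{3-i}$, and $Z_{3-i}$ is conditionally independent of $y$ given $y_{A_i}$. The scenarios are *confusable on $U$* if $\mathcal M_1(U)\cap\mathcal M_2(U)\neq\emptyset$. They are *confusable* if this holds for some enclave.

In (1), the enclave holds its own measurements and two testimonies. One testimony is true, and the other is forged from the adversary's measurements. Confusability means that the forgeries can be chosen so that the joint law does not reveal which is which.

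## III. Distributed Estimation by Cross-Examination

### A. $\mathcal{CEDE}$ Algorithm

Fix $A_1,A_2$ and an agent $n\in C$ with cluster $R_0$. For each enclave $U\ni n$, we define a routine $\mathrm{Test}(U)$ that returns 1 or 2 at agent $n$. During a call, every cluster outside $U$ holds an *opinion* in $\{1,2\}$. The call is *truthful* if all these opinions equal the index of the true scenario. The top call $\mathrm{Test}(C)$ involves no opinions, so it is truthful.

Calls run one after another on a fixed schedule, and agents send no messages other than those specified. Each call has three steps.

**1) Testimony.** For $L$ fresh rounds, each agent $v$ stores its quantized measurements $q_v(y_v(t))$. These form its *block*.

For $i=1,2$, each $v\in S_i$ then sends its block to an agent of $U$, along a fixed path whose other vertices lie in $S_i$. We call this *transfer $i$*. An agent in $C\setminus U$ takes part in transfer $i$, as source or relay, only if its cluster's opinion is $i$. A missing or malformed block is replaced by a default block.

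Finally, the members of each cluster $R\subseteq U$ share their own blocks and the blocks delivered to them, using links inside $R$. The result is the *record* $z_R$, encoded as a word of fixed length $\ell$ over $\{1,2\}$. Together, the records determine quantized triples $(X(s),Z_1(s),Z_2(s))$ for $s\le L$. Given a score function $\phi$, define
$$D_U\big((z_R)_{R\subseteq U}\big)=\begin{cases}1,&\sum_{s\le L}\phi(X(s),Z_1(s),Z_2(s))>0,\\2,&\text{otherwise.}\end{cases}$$
Agent $n$ cannot yet evaluate $D_U$, since it holds only $z_{R_0}$.

**2) Cross-Examination.** For each cluster $R\subseteq U$ other than $R_0$ and each $j\le\ell$, call $\mathrm{Test}(U\setminus R)$ twice. The opinion of $R$ is $z_R[j]$ in the first call and $3-z_R[j]$ in the second. Clusters outside $U$ keep their opinions. Let $a_{Rj}$ and $b_{Rj}$ be the two returned values.

**3) Decision.** If $a_{Rj}=b_{Rj}$ for some $(R,j)$, return the first such common value. Otherwise, evaluate $D_U$ with $a_{Rj}$ in place of $z_R[j]$ for $R\ne R_0$, and return the result.

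Within a truthful call, exactly one call of each pair is truthful. If the two answers agree, they identify the scenario. If they disagree, the first answer is the symbol held by $R$. Agent $n$ therefore needs no trusted route to $R$.

The estimator works in stages $k=1,2,\dots$. Stage $k$ uses a finite set $\Theta_k\subseteq\Theta$. The *candidates* of agent $n$ are the scenarios $(\theta,A)$ with $\theta\in\Theta_k$ and $n\notin A$. Any two candidates whose parameters are at least $1/k$ apart play a *match*, which is a majority vote over repeated runs of $\mathrm{Test}(C)$. At the end of the stage, agent $n$ adopts the parameter of an unbeaten candidate, if there is one.

In the flag raising variant, a match is played only if at least one of its candidates has $A=\emptyset$. Agent $n$ adopts an unbeaten candidate of the form $(\theta,\emptyset)$, and raises its flag if there is none. An agent that has raised its flag continues to follow the schedule.

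### B. Parameter Selection

The following lemmas supply the quantizers, the scores, and the block length. Their proofs are in the appendix.

**Lemma 1.** Suppose two scenarios are not confusable on $U$. Then there are finite-valued quantizers $q_v$, a function $\phi$ of the quantized triple with $|\phi|\le1$, and $\kappa>0$ such that $\mathbb E\phi\ge\kappa$ under every law in $\mathcal M_1(U)$ and $\mathbb E\phi\le-\kappa$ under every law in $\mathcal M_2(U)$.

**Lemma 2.** With these choices, consider a truthful call of $\mathrm{Test}(U)$ in scenario $i$. Under every attack, and conditionally on the past, $D_U$ applied to the actual records equals $i$ with probability at least $1-e^{-L\kappa^2/4}$.

The next lemma holds for any version of Step 1 that gives each cluster a record of length $\ell$, and for any decision rules $D_U$ known to agent $n$.

**Lemma 3.** Let $\mathcal A=A_i$. Suppose that in every truthful call, conditionally on the past, $D_U$ applied to the actual records equals $i$ with probability at least $1-\varepsilon$. Then $\mathrm{Test}(C)$ consists of at most $(2N\ell)^N$ calls, and it returns $i$ with probability at least $1-(2N\ell)^N\varepsilon$.

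**Lemma 4.** Fix $A_1,A_2$ and $k$. Suppose that $(\theta_1,A_1)$ and $(\theta_2,A_2)$ are never confusable when $\theta_1\ne\theta_2$. Then there is $\rho>0$ with the following property. For all $n\in C$, all $\|\theta_1-\theta_2\|\ge1/k$, and all $\varepsilon>0$, there is a match of finite length that returns $i$ with probability at least $1-\varepsilon$ whenever $\mathcal A=A_i$ and $\|\theta^*-\theta_i\|\le\rho$.

In stage $k$, we choose $\rho_k\le1/k$ that works in Lemma 4 for all pairs of sets that play, and we let $\Theta_k$ be a $\rho_k$-net of $\Theta$. We choose the error bounds of the matches so that their sum, over all agents, is at most $\delta2^{-k}$. Without flags, we take $\delta=1/2$.

## IV. Performance Analysis of $\mathcal{CEDE}$

### A. Performance with General Measurements

**Theorem 1.** Let Assumption 1 and Specifications 1 and 2 hold.

(a) A resilient algorithm exists if and only if no two scenarios with different parameters are confusable.

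(b) For each $0<\delta<1$, a $\delta$-flag raising algorithm exists if and only if no scenarios $(\theta_1,A)$ and $(\theta_2,\emptyset)$ with $\theta_1\ne\theta_2$ are confusable.

Theorem 1 says that if the attack that forges one sample at a time by (1) is unavailable, then every attack can be defeated. The necessity proof is a covering argument in the style of [13].

*Proof.* We first prove necessity. Let two scenarios be confusable on $U$, with common law $\mu$ and kernels $Q_1,Q_2$.

Build an auxiliary network from $U$ and disjoint copies of $S_1$ and $S_2$. For each $i$, give $U$ and the copy of $S_i$ the edges that $G$ has on $U\cup S_i$. A neighbor of $U$ outside $U$ lies in $A_1\cup A_2$, because $U$ is a union of clusters. Such a neighbor has one copy, in $S_1$, if it lies in $A_2\setminus A_1$. It has one copy, in $S_2$, if it lies in $A_1\setminus A_2$. Otherwise it has no copy.

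Hence every vertex of the auxiliary network has at most one copy of each of its neighbors in $G$. Run the algorithm on this network, with blank messages from absent neighbors and with measurements $(X,Z_1,Z_2)$ drawn i.i.d. from $\mu$.

In scenario 1, the adversary draws $Z_2(t)\sim Q_1(\cdot\mid y_{A_1}(t))$ and simulates the copy of $S_2$ with these measurements. It can do so because all neighbors of $U$ in $S_2$ belong to $A_1$. It sends $U$ the messages of the simulated agents and sends blanks otherwise. The set $U\cup S_1$ is normal, and all its outside neighbors lie in $A_1$. Its execution therefore has the same law as in the auxiliary network. The symmetric attack works in scenario 2.

Thus the estimates and flags of any $n\in U$ have the same law in the two scenarios. The estimates cannot converge a.s. to both $\theta_1$ and $\theta_2\neq\theta_1$, which proves necessity in (a). If $A_2=\emptyset$, a $\delta$-flag raising algorithm makes $n$ converge to $\theta_2$ without a flag with probability at least $1-\delta$. The same then happens in scenario 1, which proves necessity in (b).

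We now prove sufficiency. In stage $k$, choose $\theta_0\in\Theta_k$ with $\|\theta_0-\theta^*\|\le\rho_k$. By Lemma 4, with probability at least $1-\delta2^{-k}$, the candidate $(\theta_0,\mathcal A)$ wins all of its matches at every normal agent. Call the stage *good* in that case. By the Borel–Cantelli lemma, a.s. all but finitely many stages are good.

For (a), in a good stage $(\theta_0,\mathcal A)$ is unbeaten, and it beats every candidate whose parameter is at least $1/k$ from $\theta_0$. The adopted parameter is therefore within $2/k$ of $\theta^*$.

For (b), in a good stage $(\theta_0,\mathcal A)$ beats every $(\theta,\emptyset)$ with $\|\theta-\theta_0\|\ge1/k$. Each normal agent then raises its flag or has error at most $2/k$. If $\mathcal A=\emptyset$, the candidate $(\theta_0,\emptyset)$ is unbeaten, so a good stage produces no flag. The false alarm probability is at most $\sum_k\delta2^{-k}=\delta$. ∎

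### B. Performance with Additive Noise

In the additive model, call an enclave *isolable* for $(A_1,A_2)$ if $\mathcal M_1(U)$ and $\mathcal M_2(U)$ intersect when both $P_{\theta_i}$ are replaced by the law of the noise.

**Lemma 5.** In the additive model, two scenarios are confusable on $U$ if and only if $U$ is isolable and $h_U(\theta_1)=h_U(\theta_2)$.

The proof is in the appendix. By Theorem 1, a resilient algorithm exists exactly when *every isolable enclave is observable*. For flag raising, only the pairs $(A,\emptyset)$ matter.

The enclave $C$ is always isolable. For it, $S_2\subseteq A_1$ and $S_1\subseteq A_2$, so each kernel can return the true noise. If the noise is independent across agents, every enclave is isolable, since the kernels can draw fresh noise. Every cluster must then be observable, which is the form of the condition in [3].

Define the *conditional independence graph* $\Gamma$ on $V$ by joining $u$ and $v$ unless $w_u$ and $w_v$ are independent given the noise of all other agents. For Gaussian noise, the edges are the nonzero off-diagonal blocks of $\Sigma^{-1}$.

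**Theorem 2.** In the additive model, a $\delta$-flag raising algorithm exists if and only if, for every $A\in\mathscr F$, every component of $(G\cup\Gamma)-A$ is observable.

For independent noise, $\Gamma$ has no edges, and Theorem 2 gives the condition of [1], now for nonlinear measurements. If $\Gamma$ is complete, the topology plays no role. The normal agents need only be jointly observable, even if no two of them are adjacent.

*Proof.* Let $U$ be an enclave for $(A,\emptyset)$, and put $W=V\setminus(A\cup U)$. Then $S_1=\emptyset$ and $S_2=V\setminus U$. So $U$ is isolable exactly when some $Z$ generated from $w_A$ makes $(w_U,Z)$ equal in law to $(w_U,w_{V\setminus U})$. We show that this is equivalent to
$$w_U\perp w_W\mid w_A.\tag{2}$$

If (2) holds, keep $w_A$ and redraw $w_W$ from its conditional law given $w_A$. Conversely, suppose $Z$ exists, and let $g$ be a bounded function of $w_U$. In $L^2$ norms,
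$$\|\mathbb E[g\mid w_{V\setminus U}]\|=\|\mathbb E[g\mid Z]\|\le\|\mathbb E[g\mid Z,w_A]\|=\|\mathbb E[g\mid w_A]\|.$$
The last conditional expectation is an orthogonal projection of the first, so the two are equal. This gives (2).

For a positive continuous density, if $A$ separates two sets in $\Gamma$, then their noises are independent given $w_A$ [15, Ch. 3]. Conversely, (2) implies that each $u\in U$ and $v\in W$ have independent noises given all the others. Since $U,W,A$ partition $V$, (2) holds exactly when $\Gamma$ has no edge between $U$ and $W$.

The isolable enclaves are therefore the nonempty unions of components of $(G\cup\Gamma)-A$. Lemma 5 and Theorem 1(b) complete the proof. ∎

### C. Performance with Gaussian Noise

For Gaussian noise, linear forgeries are as effective as arbitrary ones. The following lemma is proved in the appendix.

**Lemma 6.** For noise $\mathsf N(0,\Sigma)$ with $\Sigma\succ0$, an enclave $U$ is isolable if and only if there are matrices $F_1,F_2$ such that
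$$F_1\Sigma_{A_1U}=\Sigma_{S_2U},\qquad F_2\Sigma_{A_2U}=\Sigma_{S_1U},\tag{3}$$
$$F_1\Sigma_{A_1S_1}=\Sigma_{S_2A_2}F_2^T,\tag{4}$$
$$F_1\Sigma_{A_1A_1}F_1^T\preceq\Sigma_{S_2S_2},\qquad F_2\Sigma_{A_2A_2}F_2^T\preceq\Sigma_{S_1S_1}.\tag{5}$$

The agents can sample Gaussian noise without knowing $\theta^*$. From two consecutive rounds they form the *noise sample* $e=(y(t+1)-y(t))/\sqrt2\sim\mathsf N(0,\Sigma)$. The sum $y(t+1)+y(t)$ is independent of $e$, so Lemma 2 applies to blocks of noise samples taken from disjoint pairs of rounds. Below, *epoch $k$* consists of rounds $2^k+1,\dots,2^{k+1}$.

**Theorem 3.** In the linear Gaussian model, suppose every isolable enclave is observable. Then there is an algorithm such that, for every $\theta^*$, every $\mathcal A\in\mathscr F$, every attack, and every normal $n$,
$$\|x_n(t)-\theta^*\|=O\Big(\sqrt{\log\log t/t}\Big)\quad\text{a.s.}\tag{6}$$

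*Proof.* At the start of epoch $k$, each agent $v$ averages its first $2^k$ measurements. It clips each coordinate to $[-2^k,2^k]$ and rounds it to a multiple of $2^{-k}$. The result $m_v$ has $O(k)$ bits.

For an observable set $K$, let $\hat\theta_K$ be the least squares estimate from $m_K$. Let $\gamma_k$ be the maximum of $\|\hat\theta_K-\theta^*\|$ over observable sets $K$ of normal agents. By the law of the iterated logarithm, $\gamma_k=O(\sqrt{2^{-k}\log k})$ a.s.

Fix a normal agent $n$. For $A\in\mathscr F$ with $n\notin A$, let $K$ be the component of $n$ in $G-A$. For the pair $(A,A)$, this enclave has $S_1=S_2=\emptyset$. It is therefore isolable, and hence observable. Agent $n$ collects $m_K$ over paths inside $K$ and computes the least squares estimate $\hat x_A$ from what it receives. For the true set, $\|\hat x_{\mathcal A}-\theta^*\|\le\gamma_k$.

Each pair of distinct sets $A_1,A_2$ not containing $n$ is then compared by one run of $\mathrm{Test}(C)$, with Step 1 chosen as follows.

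- If $U$ is not isolable, use $L=k^4$ noise samples, with the quantizers and score that Lemma 1 gives for the noise law.
- If $U$ is isolable, it is observable. The record of $R$ is $m_R$, and $D_U$ is the index $i$ for which $\hat x_{A_i}$ is closer to $\hat\theta_U$.

Condition on the history before the run. Suppose that $A_i=\mathcal A$ and $\|\hat x_{A_1}-\hat x_{A_2}\|>4\gamma_k$. The second rule then never errs, because
$$\|\hat x_{A_i}-\hat\theta_U\|\le2\gamma_k<\|\hat x_{A_{3-i}}-\hat\theta_U\|.$$
By Lemmas 2 and 3, $\mathcal A$ loses with probability at most $\mathrm{poly}(k)e^{-ck^4}$, which is summable in $k$. All runs for all agents take $\mathrm{poly}(k)$ rounds. They fit in the epoch for large $k$, and earlier epochs are skipped.

We use the selection rule of Birgé [14]. Let $d(A)$ be the largest value of $\|\hat x_A-\hat x_B\|$ over sets $B$ that beat $A$, with $d(A)=0$ if there are none. Agent $n$ picks a minimizer $\hat A$ of $d$ and holds $\hat x_{\hat A}$ during epoch $k+1$.

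Almost surely, $d(\mathcal A)\le4\gamma_k$ for all large $k$. If $\hat A\ne\mathcal A$, one of these two sets beat the other, so
$$\|\hat x_{\hat A}-\hat x_{\mathcal A}\|\le\max\{d(\hat A),d(\mathcal A)\}\le4\gamma_k.$$
The error is at most $5\gamma_k$, which gives (6). ∎

Call $\Sigma$ *generic* if every square submatrix with disjoint row and column indices is nonsingular. The entries of such a submatrix are distinct free entries of $\Sigma$, so its determinant is a nonzero polynomial. Generic matrices therefore form an open set of full Lebesgue measure among positive definite matrices. They include matrices arbitrarily close to the identity.

**Theorem 4.** Consider the linear Gaussian model with $p_n=p$ for all $n$ and with generic $\Sigma$. Let $\mathscr F$ consist of all sets of at most $f$ agents, let $N\ge3f+1$, and let $G$ be $(f+1)$-connected.

(a) A resilient algorithm exists if and only if every set of $N-2f$ agents is observable. In that case, (6) is achievable.

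(b) Suppose this observability condition holds and every degree in $G$ is at least $3f$. Then one algorithm, designed without knowledge of $\Sigma$, achieves (6) for every generic $\Sigma$, even against an eavesdropping adversary.

Theorem 4 says that the connectivity needed to survive $f$ silent agents also suffices against $f$ Byzantine agents.

*Proof.* For disjoint sets $K,K'$, genericity gives
$$\operatorname{rank}\Sigma_{KK'}=p\min\{|K|,|K'|\}.\tag{7}$$
Since $G-A_i$ is connected, $S_i=V\setminus(A_i\cup U)$.

(a) Suppose that an enclave $U\ne C$ is isolable, and take $F_1,F_2$ from Lemma 6.

If $|U|\ge f+1$, pick $v\in C\setminus U\subseteq S_2$. By (3), the rows of $\Sigma_{vU}$ are linear combinations of the rows of $\Sigma_{A_1U}$. By (7), $\Sigma_{A_1\cup\{v\},U}$ has full row rank. This is a contradiction.

If $|U|\le f$, then $|S_1|,|S_2|\ge N-2f\ge f+1$. By (7), $\Sigma_{A_1S_1}$ has a right inverse $J$. Equations (3) and (4) give
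$$\Sigma_{S_2U}=F_1\Sigma_{A_1U}=\Sigma_{S_2A_2}F_2^TJ\,\Sigma_{A_1U}.$$
For $u\in U$, the columns of $\Sigma_{S_2u}$ thus lie in the column space of $\Sigma_{S_2A_2}$. By (7), $\Sigma_{S_2,A_2\cup\{u\}}$ has full column rank. This is again a contradiction.

Hence $C$ is the only isolable enclave. As the pair $(A_1,A_2)$ varies, $C$ ranges over all sets of at least $N-2f$ agents. Theorem 1, Lemma 5, and Theorem 3 give (a).

(b) Use the algorithm of Theorem 3, with its second rule for $U=C$. That rule uses neither $\Sigma$ nor private links. We replace the rule for $U\ne C$.

Put $W=C\setminus U$. Each agent of $C$ has at least $f$ neighbors in $C$, so each cluster has at least $f+1$ agents. In particular, $|U|,|W|\ge f+1$.

Take $L=k^4$ noise samples $e(s)$ and omit transfer 1. In transfer 2, only the agents of $W$ are sources, and they send the signs of their samples. Let $Z(s)\in\{\pm1\}^{p|W|}$ be what arrives. The records contain $Z(s)$ and $e_U(s)$, the latter clipped and rounded in the same way as $m_v$. Thus $\ell=O(k^5)$. Define
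$$B=\frac1L\sum_{s\le L}Z(s)e_U(s)^T.$$
Let $D_U=2$ if the $(pf+1)$th largest singular value of $B$, computed from the records, exceeds $1/k$. Otherwise let $D_U=1$. Clipping and rounding change $B$ by $O(2^{-k})$, except with probability $O(Le^{-c4^k})$.

In a truthful call with $\mathcal A=A_2$, the true signs arrive, and
$$\mathbb EB=\sqrt{2/\pi}\,\operatorname{diag}(\Sigma_{WW})^{-1/2}\Sigma_{WU}.$$
This fixed matrix has rank at least $p(f+1)$. The entries of $B$ are averages of i.i.d. sub-Gaussian variables, so the rule errs with probability $O(e^{-cL})$ for large $k$.

In a truthful call with $\mathcal A=A_1$, write $e_U=Te_{A_1}+\xi$, where $\xi$ is Gaussian and independent of $e_{A_1}$. No normal agent transmits anything in this call before $Z$ is fixed. So $Z$ is independent of the sequence $\xi(s)$, even under eavesdropping. We have
$$B=\Big(\frac1L\sum_sZ(s)e_{A_1}(s)^T\Big)T^T+\frac1L\sum_sZ(s)\xi(s)^T.$$
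The first term has rank at most $pf$. Given $Z$, the second has centered Gaussian entries of variance $O(k^{-4})$. Its norm exceeds $1/(2k)$ with probability $O(e^{-ck^2})$.

The failure probability in Lemma 3 is thus at most $\mathrm{poly}(k)e^{-ck^2}$, which is summable. The rest of the proof of Theorem 3 is unchanged. ∎

The bound on the number of calls in Lemma 3 is exponential in $N$. For flag raising with scalar Gaussian measurements, the recursion can be avoided.

**Proposition 1.** Consider the linear Gaussian model with scalar measurements, under the condition of Theorem 2. Let $r$ be the smallest nonzero absolute partial correlation of two agents' noises given all the others, with $r=1$ if there is none. There is a $\delta$-flag raising algorithm that withstands an eavesdropping adversary, and under which each normal agent a.s. raises its flag or satisfies (6). The update in epoch $k$ takes a number of rounds polynomial in $N$, $M$, $k$, $1/r$, $\log(1/\delta)$, and $\log(1+\eta)$.

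The proof is in the appendix.

## V. Examples

In these examples, the measurements are scalar and linear, and the noise is Gaussian.

### A. An Adversarial Relay

Take the path $1-2-3$ with $\mathscr F=\{\emptyset,\{2\}\}$. Agents 1 and 3 measure the first and second coordinates of $\theta^*\in\mathbb R^2$. Let $0<\varrho<1$.

If $\Sigma_{uv}=\varrho^{|u-v|}$, then $\Gamma=G$. By Theorem 2, flag raising is impossible, however strong the correlation. If instead the variances are 1 and all correlations equal $\varrho$, then $\Gamma$ is complete. Flag raising is now possible, however weak the correlation.

In the second case with $\varrho=1/2$, the samples of agents 2 and 3 together predict the noise of agent 1 with mean squared error $2/3$. Without agent 3, the relay can do no better than $3/4$. Agent 3 can therefore endorse a value by releasing its samples.

### B. One Adversary on a Cycle

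Take the cycle $1-2-3-4-1$ with $f=1$. Agents 2, 3, and 4 measure a scalar $\theta^*$, and $H_1=0$. The only unobservable enclave is $U=\{1\}$, for the pair $A_1=\{2\}$, $A_2=\{4\}$. With independent noise it is isolable, so no resilient algorithm exists.

Now let the variances be 1 and all correlations be $\varrho\in(0,1)$. Here $S_2=\{2,3\}$, and (3) forces $F_1=(1,1)^T$. Then (5) requires
$$\begin{bmatrix}0&\varrho-1\\\varrho-1&0\end{bmatrix}\succeq0,$$
which is false. So (6) is achievable, although this covariance is not generic.

### C. The Two Connectivity Thresholds

Take two cliques that share $s$ agents and have $2f+1$ further agents each. The further agents of one clique measure the first coordinate of $\theta^*\in\mathbb R^2$, and those of the other clique measure the second. The shared agents have $H_n=0$. The graph has connectivity $s$, and every set of $N-2f$ agents is observable.

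With independent noise, tolerating $f$ adversaries requires $s\ge2f+1$. Otherwise, two adversarial sets cover the shared agents and leave an unobservable cluster. With generic noise, Theorem 4(b) applies as soon as $s\ge f+1$. For $s\le f$, no noise law helps, because the shared agents can all remain silent.

## VI. Conclusion

For a known graph, measurements satisfying Assumption 1, and an adversary confined to its own agents' information, we have characterized when consistent distributed estimation is possible, with or without alarms. The familiar cut conditions correspond to independent noise. With additive noise and alarms, conditional dependence acts as a link. Under the assumptions of Theorem 4, dependence lowers the connectivity needed without alarms from $2f+1$ to $f+1$.

These are feasibility and asymptotic results. Unlike $\mathcal{FRDE}$, the algorithms use a schedule designed from the whole graph, and weak dependence calls for long blocks. Open problems include a version of Theorem 4 with overhead polynomial in $N$, and the exact condition for general models against an eavesdropping adversary.

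## Appendix

### A. Proof of Lemma 1

Definition 2 involves only measurable structure. We may therefore identify each $\mathbb R^{p_v}$ with $[0,1]$ by a Borel isomorphism. Each $\mathcal M_i(U)$ is then a convex set of probability measures on a cube. We show that it is weakly compact, taking $i=1$.

Let $\Pi$ be the set of joint laws of $(y_{A_1},Z_2)$ whose first marginal is the one given by $P_{\theta_1}$. This set is weakly compact. Each $\pi\in\Pi$ determines a kernel, and hence a law $\mu_\pi\in\mathcal M_1(U)$. Every law in $\mathcal M_1(U)$ arises in this way.

For continuous functions $a(X,Z_1)$ and $b(Z_2)$,
$$\int ab\,d\mu_\pi=\int\bar a\,b\,d\pi,\qquad\text{where }\bar a=\mathbb E[a(y_U,y_{S_1})\mid y_{A_1}].$$
Approximate $\bar a$ by continuous functions in $L^1$ of the fixed marginal. This expresses the integral as a uniform limit of continuous functions of $\pi$. By the Stone–Weierstrass theorem, $\pi\mapsto\mu_\pi$ is weakly continuous, so its image is compact.

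By the Hahn–Banach theorem, some continuous function strictly separates the disjoint compact convex sets $\mathcal M_1(U)$ and $\mathcal M_2(U)$. After adding a constant and rescaling, it is bounded by 1 in absolute value, with mean at least $2\kappa$ on the first set and at most $-2\kappa$ on the second. By uniform continuity, rounding each coordinate to a fine grid changes it by at most $\kappa$. This gives $q_v$ and $\phi$. ∎

### B. Proof of Lemma 2

By symmetry, take $i=1$. All agents of $S_1$ are normal and take part in transfer 1. So $Z_1$ is the true block of $S_1$, and it travels only on private links.

A normal agent of $S_2$ lies in $C\setminus U$. Its opinion is 1, so it is silent in transfer 2. Hence $Z_2$ is a function of $y_{A_1}(1),\dots,y_{A_1}(L)$ and of variables independent of the measurements in these $L$ rounds.

For each of the finitely many quantized values $z$, put $g(y_{A_1},z)=\mathbb E[\phi(X,Z_1,z)\mid y_{A_1}]$, and let $g_*=\min_zg(\cdot,z)$. Choosing a minimizer defines a kernel, so $\mathbb Eg_*\ge\kappa$ by Lemma 1.

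Condition on the variables that determine $Z_2$. The $L$ scores are then independent, lie in $[-1,1]$, and have means at least $g_*(y_{A_1}(s))$. For $\lambda>0$, two applications of Hoeffding's lemma give
$$\mathbb Ee^{-\lambda\sum_s\phi}\le e^{L\lambda^2/2}\big(\mathbb Ee^{-\lambda g_*}\big)^L\le e^{L(\lambda^2-\lambda\kappa)}.$$
Taking $\lambda=\kappa/2$ gives $\mathbb P(\sum_s\phi\le0)\le e^{-L\kappa^2/4}$. ∎

### C. Proof of Lemma 3

Each call makes fewer than $2N\ell$ direct subcalls, and the recursion has depth at most $N-1$. There are thus at most $(2N\ell)^N$ calls. Whether a call is truthful is determined before it starts. By a union bound, with probability at least $1-(2N\ell)^N\varepsilon$, the rule $D_U$ gives $i$ on the actual records of every truthful call.

On this event, we show that every truthful call returns $i$, by induction on the number of clusters in $U$. If $U=R_0$, agent $n$ holds the only record and returns $i$.

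Otherwise, fix $(R,j)$. If $z_R[j]=i$, the first subcall is truthful, so $a_{Rj}=i$. If $z_R[j]=3-i$, the second is truthful, so $b_{Rj}=i$. In both cases, equal answers must equal $i$.

Suppose instead that $a_{Rj}\ne b_{Rj}$. In the first case, $a_{Rj}=i=z_R[j]$. In the second, $a_{Rj}=3-b_{Rj}=3-i=z_R[j]$. Hence, if all pairs disagree, agent $n$ evaluates $D_U$ on the actual records and again returns $i$. ∎

### D. Proof of Lemma 4

The set $\Delta=\{(\vartheta_1,\vartheta_2)\in\Theta^2:\|\vartheta_1-\vartheta_2\|\ge1/k\}$ is compact. Fix a point of $\Delta$, and apply Lemma 1 to every enclave. Since $\ell=O(L)$, Lemmas 2 and 3 show that, for large $L$, $\mathrm{Test}(C)$ errs with probability at most $1/4$ in both scenarios, for every $n\in C$. Let $T$ bound its length in rounds.

Fix an attack strategy. Replacing $\vartheta_i$ by $\theta^*$ changes the probability of any outcome by at most $T\|P_{\theta^*}-P_{\vartheta_i}\|_{\mathrm{TV}}$. So there is $\sigma>0$ such that the error is at most $1/3$ whenever $\mathcal A=A_i$ and $\|\theta^*-\vartheta_i\|\le2\sigma$.

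Each point of $\Delta$ thus has a radius $\sigma$ and an open neighborhood $\{\max_i\|\theta_i-\vartheta_i\|<\sigma\}$. Finitely many of these neighborhoods cover $\Delta$. Let $\rho$ be the smallest of their radii. For given $(\theta_1,\theta_2)$, use the test of a neighborhood that contains it.

Repeat this test on fresh rounds. Each run errs with conditional probability at most $1/3$, because the past can be absorbed into the attack strategy. The error probability of the majority therefore tends to zero as the number of runs grows. ∎

### E. Proof of Lemma 5

A probability law on a Euclidean space is not invariant under a nonzero translation. So equality of the laws of $X$ forces $h_U(\theta_1)=h_U(\theta_2)$.

When this equality holds, subtract $(h_U(\theta_1),h_{S_1}(\theta_1),h_{S_2}(\theta_2))$ from $(X,Z_1,Z_2)$, and subtract $h_{A_i}(\theta_i)$ from the argument of $Q_i$. This one translation of the triple maps each $\mathcal M_i(U)$ onto the corresponding set for the noise law. ∎

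### F. Proof of Lemma 6

Suppose (3)–(5) hold. In the first construction of (1), let $Z_2$ be $F_1w_{A_1}$ plus independent centered Gaussian noise with covariance $\Sigma_{S_2S_2}-F_1\Sigma_{A_1A_1}F_1^T$. Define $Z_1$ symmetrically in the second construction. Both triples are centered Gaussian, and (3) and (4) make their covariances equal.

Conversely, suppose the two constructions give the same law. Then $Z_2\sim\mathsf N(0,\Sigma_{S_2S_2})$. In the first construction, put
$$F_1=\mathbb E[Z_2w_{A_1}^T]\,\Sigma_{A_1A_1}^{-1}.$$
For $K=U$ or $K=S_1$, conditional independence and Gaussian regression give
$$\mathbb E[Z_2w_K^T]=\mathbb E\big[Z_2\,\mathbb E[w_K\mid w_{A_1}]^T\big]=F_1\Sigma_{A_1K}.$$
Define $F_2$ symmetrically. Equating the cross-covariances of the two constructions gives (3) and (4). The covariances of $Z_2-F_1w_{A_1}$ and $Z_1-F_2w_{A_2}$ are positive semidefinite, which gives (5). ∎

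### G. Proof of Proposition 1

In epoch $k$, agent 1 collects the averages $\bar y_v$ of the first $2^k$ measurements over a spanning tree of $G$. It projects the least squares estimate onto $\Theta$, rounds it to multiples of $2^{-k}$, and sends the resulting $\ell$ bits back down the tree. Let $\hat x_v$ be the copy that $v$ receives. This is its next estimate.

Agent $v$ raises its flag if a neighbor in $G$ reports a flag or a different copy, or if
$$|\bar y_v-H_v\hat x_v|>\beta\sqrt{2^{-k}\log(k+1)}.\tag{8}$$
By Gaussian tail bounds, a large constant $\beta$ makes the total false alarm probability from (8) at most $\delta/2$.

Next, the copies are compared along the edges of $\Gamma$ by selective release of samples, as in [6]. For each agent $v$, position $j\le\ell$, and bit $b$, the agents take $L$ fresh noise samples. Each neighbor $u$ of $v$ in $\Gamma$ sends its samples to $v$ over the tree, provided that $u$ has no flag and that bit $j$ of $\hat x_u$ is $b$.

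When $b$ is bit $j$ of $\hat x_v$, agent $v$ applies the best linear predictor of its own samples to what arrives. This predictor involves only its neighbors in $\Gamma$. Put $\sigma_v^2=1/(\Sigma^{-1})_{vv}$. Agent $v$ raises its flag if samples are missing or if the mean squared prediction error exceeds $(1+r^2/2)\sigma_v^2$.

Without an attack, this error has the law of $\sigma_v^2\chi_L^2/L$. Suppose instead that a normal neighbor $u$ in $\Gamma$ withholds its samples. The prediction then depends on this block only through agents other than $u$ and $v$, even under eavesdropping. Given their samples, those of $v$ are independent Gaussians with variance
$$\sigma_v^2/(1-r_{uv}^2)\ge(1+r^2)\sigma_v^2,$$
where $r_{uv}$ is the partial correlation. The error is therefore stochastically at least $(1+r^2)\sigma_v^2\chi_L^2/L$.

By chi-square tail bounds, each kind of mistake has probability at most $e^{-cLr^4}$, with $c$ absolute. Choose $L$ of order $r^{-4}\log(2N\ell k/\delta)$ so that the mistakes in epoch $k$ have total probability at most $\delta/(4k^2)$. The overall false alarm probability is then at most $\delta$, and a.s. only finitely many mistakes occur. The update takes at most an absolute constant times $N\ell(L+N)$ rounds. The finitely many epochs that are too short are skipped.

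Finally, suppose that a normal agent $n$ never raises its flag. A flagged normal agent eventually causes all its normal neighbors in $G\cup\Gamma$ to raise their flags. So no agent in the component $K$ of $n$ in $(G\cup\Gamma)-\mathcal A$ ever raises one. For all large $k$, these agents hold the same copy, since a differing bit would cause a flag. None of them satisfies (8), so the law of the iterated logarithm gives
$$\|H_K(\hat x_n-\theta^*)\|=O\big(\sqrt{2^{-k}\log k}\big).$$
Since $K$ is observable, (6) follows. ∎
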